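\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{{\bf E}}
\newcommand{\Bad}{{\rm Bad}}
\newcommand{\KL}{{\rm KL}}

\begin{document}

\title{Non-Adaptive Randomized Group Testing\\ with an Optimal Number of Tests\\ and Optimal Decoding Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider non-adaptive randomized algorithms that find up to $d$ defective items among $n$ items. For $d=n^\theta$, $0<\theta<1$, the optimal number of tests is known to be asymptotic to $m^*=\max\{d\log_2(n/d),\ d\ln d/\ln^22\}$. The known decoder that attains $m^*$ examines all the $n$ items, and the known decoders that run in time $O(d\log n)$ lose a constant factor in the number of tests.

We show that both measures can be optimal at the same time. For every $\epsilon>0$ and every $d$ we give an algorithm that does $(1+\epsilon)m^*$ tests and decodes in time $O(d\log n)$, which is linear in the number of tests. The decoder uses look-up tables of polynomial size that are built before the tests are done. With quasi-linear preprocessing we get the same decoding time for large $d$ with $(1+\epsilon)\max\{d\log_2n,\ d\ln d/\ln^22\}$ tests. The method also applies to noisy tests.
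\end{abstract}

\section{Introduction}
Group testing goes back to Dorfman~\cite{D43}, who observed that a rare infection can be screened cheaply by testing mixtures of blood samples. The same problem has since appeared in communication, in data streams and in learning theory. See the survey~\cite{AJS19}. In many of these applications the population is so large that even one pass over it is expensive.

The problem is defined as follows. There are $n$ {\it items}, and an unknown set $I\subseteq[n]$ of at most $d$ of them is {\it defective}. A {\it test} is a set of items. It is {\it positive} if it meets $I$ and {\it negative} otherwise. A {\it non-adaptive randomized algorithm} has two parts. The {\it preprocessing} knows only $n$ and $d$. It draws an $m\times n$ test matrix, whose rows are the tests, and may build data structures. The {\it decoder} receives the $m$ answers, one in each memory cell. For every fixed $I$, it must output $I$ with probability at least $1-\delta$. We measure time on a RAM with words of $O(\log n)$ bits.

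Bshouty, Diab, Kawar and Shahla~\cite{BDKS17} asked whether fast decoding has to cost extra tests. They studied matrices with independent entries (the RID model) and showed that about $ed\ln n$ tests, which is the bound they obtained for separability, allow decoding in time $O(dn\log n)$. We study their question for arbitrary matrices and for the best possible decoding time.

Each of the two measures is well understood by itself. Let
\begin{equation}\label{mstar}
m^*=\max\left\{d\log_2\frac nd,\ \frac{d\ln d}{\ln^22}\right\}.
\end{equation}
For $d\sim n^\theta$, $0<\theta<1$, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{CGHL21} proved that with $(1-\epsilon)m^*$ non-adaptive tests a uniformly random set of $d$ defective items is found with probability $o(1)$. They also gave a polynomial time algorithm with $(1+\epsilon)m^*$ tests. Its decoder computes a score for each of the $n$ items. For $d\le n^{0.409}$ the bound (\ref{mstar}) is asymptotically the counting bound $\log_2{n\choose d}$. See~\cite{BPS22} for other ranges of $d$. As for the time, a decoder that reads $t$ answers has at most $2^t$ possible outputs, so it needs time $\Omega(d\log(n/d))$.

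Decoders that run in time sublinear in $n$ were given in~\cite{BCSYZ21,CJBJ17,GW23,INR10,LCPR19}. Cheraghchi and Nakos~\cite{CN20} and Price and Scarlett~\cite{PS20} obtained $O(d\log n)$ tests with decoding time $O(d\log n)$, but with a large constant in the number of tests. Wang, Gabrys and Guruswami~\cite{WGG23} kept this time and reduced the number of tests to $(1+\epsilon)d\ln n/\ln^22$. They asked how much further the constant can be reduced.

In this paper we show that it can be reduced all the way to the lower bound. We give an algorithm with $(1+\epsilon)m^*$ tests and decoding time $O(d\log n)$ (Theorem~\ref{Th1}). It works for every $d$, and $d$ need only be an upper bound on $|I|$. Thus for $d\sim n^\theta$ and for $d=n^{o(1)}$ the number of tests is optimal up to the factor $1+\epsilon$, and the decoding time is optimal up to a constant that depends on $\epsilon$ and $\delta$.

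The price is in the preprocessing. It takes time and space $n^C$, where $C$ is a very large constant that depends on $\epsilon$ and $\delta$. We do not know how to avoid this for all $\theta$. We do show that for large $d$ quasi-linear preprocessing suffices if $\log_2(n/d)$ in (\ref{mstar}) is replaced by $\log_2n$ (Theorem~\ref{Th2}). This is still optimal for $d=n^{o(1)}$ and for $\theta\ge\ln2$. It is within a factor $1.7$ of optimal, and better than~\cite{WGG23}, for every $\theta<1$. The following table gives the coefficient of $d\ln n$ in the number of tests when the decoding time is $O(d\log n)$.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
\ $\theta$\ &\ \cite{WGG23}\ &\ Theorem~\ref{Th2}\ &\ Theorem~\ref{Th1}\ &\ Lower bound\ \\ \hline\hline
$0$   & $2.081$ & $1.443$ & $1.443$ & $1.443$\\ \hline
$0.2$ & $2.081$ & $1.443$ & $1.154$ & $1.154$\\ \hline
$0.4$ & $2.081$ & $1.443$ & $0.866$ & $0.866$\\ \hline
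$0.6$ & $2.081$ & $1.443$ & $1.249$ & $1.249$\\ \hline
$0.8$ & $2.081$ & $1.665$ & $1.665$ & $1.665$\\ \hline
\end{tabular}
\end{center}

Our construction, which we call a {\it window matrix}, hashes the items into buckets. All the items of a bucket are confined to the same $O(\log n)$ tests, and a code of large distance decides which of these tests each item joins. The distance makes a non-defective item behave almost like an independent random column, so the confinement costs almost no tests. On the other hand, everything that the answers say about a bucket now fits in $O(\log n)$ bits, so one look-up scores all of its items. A first pass decodes all but $o(d)$ buckets. We show that the remaining buckets are so scattered that one more pass corrects all the errors.

The spatially coupled layout and the weighted count of unexplained tests are adapted from~\cite{CGHL21}. The search for the non-empty buckets is from~\cite{CN20,PS20}. Hashing items into buckets and encoding their names appears in~\cite{BCSYZ21,CJBJ17,GW23,LCPR19}, and decoding codes of logarithmic length by tables is a standard device in coding theory. What is new is the window matrix and its analysis.

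Section~\ref{S2} describes the buckets. Section~\ref{S3} defines and analyzes the window matrix. Section~\ref{S4} gives the two algorithms, and Section~\ref{S5} treats noisy tests. Section~\ref{S6} lists open problems.

\section{Candidate Buckets}\label{S2}
In this section we use a small number of tests to find $O(d)$ buckets that contain all the defective items. The method is known~\cite{CN20,PS20}, and we include the short proof.

We first fix the constants. Let $0<\epsilon\le1/100$ and $0<\delta<1$. We prove the bounds on the number of tests with a factor $1+O(\epsilon)$, which suffices after rescaling $\epsilon$. The constant in $O(\epsilon)$ is absolute. All other hidden constants may depend on $\epsilon$ and $\delta$. Except in the Appendix, we assume that $d\ge d_0$ for a large constant $d_0$, and $o(1)$ refers to $d\to\infty$, uniformly in $n\ge d$.

By Lemma~\ref{Riemann} in the Appendix there is an integer $W$ such that the numbers $v_j=1-2^{-j/W}$ satisfy
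\begin{equation}\label{Wdef}
\frac1W\sum_{j=1}^W2^{j/W-1}\ln\frac1{v_j}\ge1-\frac\epsilon2 .
\end{equation}
Let $G=\lceil W/\epsilon\rceil$, $K=\lceil2/\epsilon\rceil$ and $Z=\max\{\ln(1/\epsilon),\ln(1/v_1)\}$. Let $H$ be the binary entropy in bits. Choose $0<\beta\le1/100$ such that
\begin{equation}\label{beta}
4Z\beta\le\epsilon\quad\mbox{and}\quad H(4\beta)\le\epsilon,
\end{equation}
and let $Q=\lceil6^{K/\beta}\rceil$. All these constants depend only on $\epsilon$.

Let $h=\lceil\epsilon\log_2n\rceil$ and take $d$ complete binary trees of depth $h$. Their $B=d2^h\le2n^{1+\epsilon}$ leaves are the {\it buckets}. Every item is put in a uniformly random bucket, and every bucket is put in a uniformly random {\it group} $g\in[G]$. For each depth $j=1,\ldots,h$ we create $8d$ tests. Every node of depth $j$ chooses one of them at random, and all the items below the node join this test. All the choices are independent. These $8dh=O(\epsilon)\,d\log n$ tests are the {\it tree tests}.

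A node is {\it alive} if it is a root, or if its parent is alive and its test is positive. The alive buckets are the {\it candidates}. Every bucket that contains a defective item is a candidate.

\begin{lemma}\label{buckets}
With probability at least $1-\delta/2-o(1)$ the following hold.
\begin{enumerate}
\item Every bucket contains at most $K$ defective items.
\item Every group contains at most $D:=\lceil(1+\epsilon)d/G\rceil$ defective items.
\item There are at most $8d/\delta$ candidates, and they are found in time $O(d\log n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement fails with probability at most $d^{K+1}B^{-K}\le dn^{-\epsilon K}\le1/n$. If it holds, then the number of defective items in a group has mean at most $d/G$ and variance at most $Kd$. Chebyshev's inequality gives the second statement.

Let $a_j$ be the number of alive nodes of depth $j$. A node with no defective item below it has a positive test with probability at most $1/8$, independently of the choices at smaller depths. Therefore $\E[a_j]\le d+\E[a_{j-1}]/4$, and $\E[a_j]\le2d$ by induction. By Markov's inequality, with probability at least $1-\delta/2$ we have $a_h\le8d/\delta$ and $\sum_ja_j\le8d(h+1)/\delta$. A search from the roots takes time $O(\sum_ja_j)$.\qed
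\end{proof}

\section{Window Matrix}\label{S3}
In this section we define the window matrix and a procedure that decodes it in two passes. We fix the buckets, the groups and the tree tests, and assume that they satisfy Lemma~\ref{buckets}.

\subsection{The Matrix}
Let $R\ge1$ be a constant, and let $\Delta$ be a multiple of $W$ with
\begin{equation}\label{Dlow}
\frac{\ln n}{2R}\le\Delta=O(\log n).
\end{equation}
Let $N=\lfloor e^{(1-10\epsilon)\Delta}\rfloor$. Fix a code $c:[N]\to[Q]^\Delta$ in which any two words agree in fewer than $\beta\Delta/K$ positions. It can be built greedily, because each word excludes a fraction at most $2^\Delta Q^{-\beta\Delta/K}\le3^{-\Delta}$ of $[Q]^\Delta$.

Every item has a {\it label} in $[N]$. In this section the labels are arbitrary and fixed. The {\it address} of an item is the pair $(b,u)$ of its bucket and its label. We call the address $(b,u)$, and the label $u$ of the bucket $b$, {\it true} if some defective item has this address. Otherwise we call them {\it false}. Since a bucket has at most $K$ true labels, we have the following.
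\begin{quote}
$(*)$ For a false label $u$ of $b$ there are fewer than $\beta\Delta$ positions $i$ such that $c(u)_i=c(t)_i$ for some true label $t$ of $b$.
\end{quote}

The tests are arranged in $G+W-1$ {\it compartments}. A compartment consists of $\Delta/W$ {\it slots}, and a slot consists of $q=\lceil WD/\ln2\rceil+1$ tests. The number of tests is
\begin{equation}\label{size}
(G+W-1)\frac\Delta Wq\le(1+O(\epsilon))\frac{d\Delta}{\ln2},
\end{equation}
and $q$ is chosen so that
\begin{equation}\label{load}
(1-1/q)^D\ge e^{-D/(q-1)}\ge2^{-1/W}.
\end{equation}

A bucket $b$ of group $g$ uses the $\Delta$ slots of the compartments $g,\ldots,g+W-1$, which it numbers $1,\ldots,\Delta$ in order. A slot of compartment $g+j-1$ has {\it type} $j$ for $b$. Such a slot is used by at most $W-j$ groups smaller than $g$, and by at most $j$ groups that are not smaller than $g$.

In each of its slots, $b$ draws a {\it window}. This is a sequence of $Q$ independent uniformly random tests of the slot. All the windows are independent. The $i$th {\it test of the address} $(b,u)$ is entry number $c(u)_i$ of the $i$th window of $b$. Every item joins the $\Delta$ tests of its address. This defines the window matrix. In the rest of this section the probabilities are over the windows.

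\subsection{Scores}
Let $b$ be a bucket of group $g$. We give each test in a slot of type $j$ for $b$ a {\it color} and a {\it weight}. A {\it negative} test has weight $\epsilon$. A test that contains a defective item of a group smaller than $g$ is {\it explained} and has weight $1$. Any other positive test is {\it unexplained} and has weight $1/v_j$.

The {\it score} of $(b,u)$ is the sum of the natural logarithms of the weights of its $\Delta$ tests. Each term lies in $[-Z,Z]$. So by (\ref{beta}),
\begin{quote}
$(**)$ changing the colors in at most $\beta\Delta$ slots changes a score by at most $\epsilon\Delta/2$.
\end{quote}
Let $T=(1-4\epsilon)\Delta$. The {\it margin} of a true address is its score minus $T$. The margin of a false address is $T$ minus its score. For $k=1,2,3$, let $\Bad_k$ be the set of candidates that have an address of margin at most $k\epsilon\Delta$.

\begin{lemma}\label{few}
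We have $\E[|\Bad_3|]=o(d)$.
\end{lemma}
\begin{proof}
Fix a candidate $b$ of group $g$. The colors in a slot depend only on the windows in this slot, so the terms of a score are independent.

Let $t$ be a true label of $b$. Its test in a slot of type $j$ is positive. By (\ref{load}) it is unexplained with probability at least $2^{-(W-j)/W}$. By (\ref{Wdef}) the score of $(b,t)$ has mean at least $(1-\epsilon/2)\Delta$, and its variance is at most $Z^2\Delta$. So it is at most $(1-\epsilon)\Delta=T+3\epsilon\Delta$ with probability $O(1/\Delta)$.

Let $u$ be a false label of $b$. The positions in $(*)$ contribute at most $\epsilon\Delta$ to its score. In any other slot, say of type $j$, the test of $(b,u)$ is independent of the tests of all the defective items. Let $\sigma$ be the probability that it is explained. Independently of this event, it contains a defective item of a group not smaller than $g$ with probability at most $v_j$, by (\ref{load}). Its expected weight is therefore at most
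$$\epsilon+\sigma+(1-\sigma)v_j\cdot\frac1{v_j}=1+\epsilon.$$
So $\E[e^{\rm score}]\le e^{2\epsilon\Delta}$. By Markov's inequality the score is at least $(1-7\epsilon)\Delta=T-3\epsilon\Delta$ with probability at most $e^{-(1-9\epsilon)\Delta}$.

It follows that $\Pr[b\in\Bad_3]\le O(K/\Delta)+Ne^{-(1-9\epsilon)\Delta}=o(1)$. There are $O(d)$ candidates.\qed
\end{proof}

Let $A$ be a set of buckets and $b\notin A$. A slot of $b$ is {\it spoiled by $A$} if the window of $b$ in this slot has two equal entries, or shares a test with a window of a bucket in $A$. We say that the window matrix is {\it $I$-scattered} if every candidate $b$ has at most $\beta\Delta$ slots that are spoiled by $\Bad_1\setminus\{b\}$. Notice that this is required also of the candidates in $\Bad_1$.

\begin{lemma}\label{scat}
With probability $1-o(1)$ the window matrix is $I$-scattered.
\end{lemma}
\begin{proof}
Say that $b$ is {\it close} to $A$ if more than $\beta\Delta$ of its slots are spoiled by $A$. Choose a constant $\gamma>0$ such that $2(2Q^2G\gamma)^\beta\le e^{-6R}$. We may assume that $\gamma d\ge1$. Fix a bucket $b$, the windows of all the other buckets, and a set $A$ of at most $\gamma d$ other buckets. The slots of $b$ are then spoiled independently, each with probability at most $Q^2(|A|+1)/q\le2Q^2G\gamma$. By (\ref{Dlow}),
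\begin{equation}\label{close}
\Pr[b\mbox{ is close to }A]\le2^\Delta(2Q^2G\gamma)^{\beta\Delta}\le e^{-6R\Delta}\le n^{-3}.
\end{equation}

We cannot take $A=\Bad_1\setminus\{b\}$, because this set depends on the windows of $b$. Instead, remove from $I$ the items of $b$ and recompute all the colors and margins. Let $A_b$ be the set of candidates other than $b$ that then have an address of margin at most $2\epsilon\Delta$. This set is determined by the windows of the other buckets. With probability $1-o(1)$ the following three events hold.
\begin{enumerate}
\item[(a)] $|\Bad_3|\le\gamma d$.
\item[(b)] No bucket $b'$ is close to $\{b\}$ for a bucket $b\ne b'$.
\item[(c)] No candidate $b$ with $|A_b|\le\gamma d$ is close to $A_b$.
\end{enumerate}
Indeed, (a) follows from Lemma~\ref{few} and Markov's inequality. Events (b) and (c) follow from (\ref{close}) and $B^2=o(n^3)$.

Removing the items of $b$ changes only the colors of tests in the windows of $b$. By (b) and $(**)$ it changes the margins in the other buckets by at most $\epsilon\Delta$. Hence
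$$\Bad_1\setminus\{b\}\subseteq A_b\subseteq\Bad_3 .$$
By (a) we get $|A_b|\le\gamma d$. By (c), $b$ is not close to $A_b$, and so it is not close to $\Bad_1\setminus\{b\}$.\qed
\end{proof}

\subsection{Decoding in Two Passes}
The procedure is in Figure~\ref{Proc}. It returns a set $V(b)$ of labels for every candidate $b$. In steps 1.2 and 2.2, if more than $K$ labels qualify then none is taken.

\begin{figure}[h!]
\begin{center}
\fbox{\begin{minipage}{31em}
\begin{tabbing}
xxx\=xxxxx\=xxx\=\kill
\>\>\underline{{\bf Two Passes}}\\ \\
1) For $g=1$ to $G$ and for every candidate $b$ of group $g$\\
\>1.1)\>Color the tests in the windows of $b$. A positive test is\\
\>\>colored explained if it is a test of an accepted address\\
\>\>of a group smaller than $g$, and unexplained otherwise.\\
\>1.2)\>Accept the addresses $(b,u)$ whose score with these\\
\>\>colors is at least $T$.\\
2) For every candidate $b$\\
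\>2.1)\>Mark a test in the windows of $b$ as {\it open} if it is positive\\
\>\>and is not a test of an accepted address of another bucket.\\
\>2.2)\>$V(b)\gets\{u\ |\ (b,u)$ has at least $2\beta\Delta$ open tests$\}$.
\end{tabbing}
\end{minipage}}
\end{center}
\caption{Decoding a window matrix.}\label{Proc}
\end{figure}

A test of a true address $(b,t)$ is {\it private} if it contains no defective item of another bucket. The true label $t$ is {\it bright} if $(b,t)$ has at least $3\beta\Delta$ private tests, and {\it dark} otherwise. By (\ref{load}), the tests of $(b,t)$ are private independently, each with probability at least $1/2$. Therefore
\begin{equation}\label{dark}
\Pr[t\mbox{ is dark}]\le2^{-(1-H(3\beta))\Delta}\le2^{-(1-\epsilon)\Delta}.
\end{equation}

\begin{lemma}\label{correct}
Suppose that the window matrix is $I$-scattered. Then for every candidate $b$, the set $V(b)$ contains all the bright labels of $b$ and no false label of $b$.
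\end{lemma}
\begin{proof}
Call a slot of $b$ {\it clean} if it is not spoiled by $\Bad_1\setminus\{b\}$. All but at most $\beta\Delta$ slots of $b$ are clean.

We claim that for every candidate $b\notin\Bad_1$ the first pass accepts exactly the true addresses of $b$. We use induction on the group $g$ of $b$. Consider a test in the window of $b$ in a clean slot. A candidate of a smaller group that has this test in its window is not in $\Bad_1$, so its accepted addresses are its true addresses. Hence step 1.1 gives the test its correct color. By $(**)$, the scores in step 1.2 differ from the correct ones by at most $\epsilon\Delta/2$. All the margins in $b$ exceed $\epsilon\Delta$, and the claim follows.

Now let $b$ be any candidate. By the claim, a test in the window of $b$ in a clean slot is open if and only if it contains a defective item of $b$ and no defective item of another bucket. A bright label therefore has at least $3\beta\Delta-\beta\Delta$ open tests. The entries of the window in a clean slot are distinct. So in a clean slot the test of a false label can be open only at the positions in $(*)$. A false label therefore has fewer than $\beta\Delta+\beta\Delta$ open tests.\qed
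\end{proof}

\begin{lemma}\label{time}
There is a constant $C_1$, which depends only on $\epsilon$, such that after a preprocessing of time $2^{C_1\Delta}$ the procedure runs in time $O(d\Delta)$, given the windows.
\end{lemma}
\begin{proof}
The type of the $i$th slot of a bucket is $\lceil iW/\Delta\rceil$, and all the buckets use the same code. So the set of labels taken in step 1.2 is a function of the colors of the $Q\Delta$ window entries, and this function does not depend on the bucket. We tabulate it for all the $3^{Q\Delta}$ color patterns. (By the proof of Lemma~\ref{correct}, it is enough to compute the scores up to an additive error of $1$.) In the same way we tabulate step 2.2 for all the $2^{Q\Delta}$ patterns of open entries. The code and the two tables are built by exhaustive search in time $2^{C_1\Delta}$.

The decoder keeps, for every test, the number of accepted addresses that use it. It updates these counters after each group. In step 2.1 it temporarily subtracts the at most $K$ accepted addresses of $b$. Thus a pattern is assembled in time $O(\Delta)$. It has $O(\log n)$ bits, and one look-up returns the at most $K$ labels. There are $O(d)$ candidates and $O(d\Delta)$ counters.\qed
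\end{proof}

\section{Algorithms with Optimal Decoding Time}\label{S4}
In this section we prove our two main results.

\begin{theorem}\label{Th1}
For every $\epsilon,\delta>0$ there are constants $C$ and $n_0$ such that the following holds for all $n\ge n_0$ and $1\le d\le n$. There is a non-adaptive randomized algorithm that does at most
$$(1+\epsilon)\max\left\{d\log_2\frac nd,\ \frac{d\ln d}{\ln^22}\right\}$$
tests and finds any set of at most $d$ defective items with probability at least $1-\delta$. Its decoding time is at most $Cd\log n$, and its preprocessing time is at most $n^C$.
\end{theorem}

\begin{theorem}\label{Th2}
For every $\epsilon,\delta>0$ there are constants $C$ and $d_0$ such that the following holds for all $n\ge d\ge d_0$. There is a non-adaptive randomized algorithm that does at most
$$(1+\epsilon)\max\left\{d\log_2n,\ \frac{d\ln d}{\ln^22}\right\}$$
tests and finds any set of at most $d$ defective items with probability at least $1-\delta$. Its decoding time is at most $Cd\log n$, and its preprocessing time is at most $C(n+dn^\epsilon)\log n$.
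\end{theorem}

The matrix is stored as the list of the tests of each item. Both decoders halt with failure if they exceed their time bound.

\subsection{The Algorithm}
\noindent{\bf Proof of Theorem~\ref{Th1}}
\begin{proof}
The case $d<d_0$ is Lemma~\ref{smalld} in the Appendix, so let $d\ge d_0$. Let $L=\max\{\ln(n/d),\log_2d\}$. Then $m^*=dL/\ln2$ and $(\ln n)/2\le L\le\log_2n$. Let $\Delta$ be the smallest multiple of $W$ such that
$$(1-10\epsilon)\Delta\ge(1+\epsilon)L+1.$$
Then (\ref{Dlow}) holds with $R=1$, and $N\ge e^{(1+\epsilon)L}\ge(n/d)\,n^{\epsilon/2}$. The probability that some bucket has more than $N$ items is at most $B(en/(BN))^N=o(1)$. So we can give the items of each bucket distinct labels. We store an array that maps addresses to items.

The algorithm does the tree tests and the tests of one window matrix. By (\ref{size}) their number is at most $(1+O(\epsilon))m^*$. The decoder finds the candidates, runs {\bf Two Passes}, and outputs the items whose address is $(b,u)$ with $u\in V(b)$.

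By (\ref{dark}), the probability that some true label is dark is at most
$$d\,2^{-(1-\epsilon)\Delta}\le d\,2^{-(1+\epsilon)L}\le d^{-\epsilon}.$$
By Lemmas~\ref{buckets}, \ref{scat} and~\ref{correct}, the output is $I$ with probability at least $1-\delta/2-o(1)$. The time bounds follow from Lemmas~\ref{buckets} and~\ref{time}, since $\Delta=O(\log n)$.\qed
\end{proof}

\subsection{Small Tables}
To make the tables small we use several short window matrices. A defective item may now be dark in some of them. We show that the lost labels can be guessed, with a constant expected number of guesses for each bucket.

\medskip
\noindent{\bf Proof of Theorem~\ref{Th2}}
\begin{proof}
Let $L=\max\{\ln n,\log_2d\}$, and let $\Delta$ be the smallest multiple of $W$ such that
$$(1-10\epsilon)\Delta\ge(1+\epsilon)L/R+1.$$
Here $R$ is an integer constant, large enough that $2^{C_1\Delta}\le n$. This is possible because $C_1$ does not depend on $R$. Then (\ref{Dlow}) holds, $N^R\ge n^{1+\epsilon}$ and $2^\Delta\le N\le e^\Delta$.

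The algorithm does the tree tests and the tests of $R$ independent window matrices $M_1,\ldots,M_R$. They have the same buckets and groups. In each of them, every item gets an independent uniformly random label. By (\ref{size}) the number of tests is at most $(1+O(\epsilon))dL/\ln2$. We sort the items by their bucket and their $R$ labels. We also build a third table. For each pattern of answers on the $Q\Delta$ window entries, it lists the labels all of whose tests are positive. Increasing $C_1$ if necessary, this also takes time $2^{C_1\Delta}$. The preprocessing time is $O((n+B)\log n)$.

The decoder finds the candidates and runs {\bf Two Passes} on each $M_r$. This gives sets $V_r(b)$. Let $k(b)=\max_r|V_r(b)|$, and let $P_r(b)$ be the set of labels of $b$ all of whose tests in $M_r$ are positive. Define
$$\Lambda_r(b)=\begin{cases}V_r(b)&\mbox{if }|V_r(b)|=k(b),\\ P_r(b)&\mbox{otherwise.}\end{cases}$$
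For every candidate $b$ and every tuple in $\Lambda_1(b)\times\cdots\times\Lambda_R(b)$, the decoder finds by binary search the items of $b$ that have these labels, and outputs them. Let $S$ be the total number of tuples. The decoding time is $O((d+S)\log n)$.

We condition on the event of Lemma~\ref{buckets}. By Lemma~\ref{scat}, with probability $1-o(1)$ all the $R$ matrices are $I$-scattered. Say that $M_r$ is {\it faulty} for $b$ if two defective items of $b$ have the same label in $M_r$, or if some true label of $b$ is dark in $M_r$. By (\ref{dark}) this has probability at most
$$K^2/N+K2^{-(1-\epsilon)\Delta}\le2K^22^{-(1-\epsilon)\Delta}.$$
The matrices are independent, and at most $d$ buckets contain a defective item. So the probability that all the matrices are faulty for some bucket is at most $d(2K^2)^R2^{-(1+\epsilon)L}=o(1)$.

Let ${\cal E}$ be the event that all the matrices are $I$-scattered and that every bucket has a matrix that is not faulty for it. On ${\cal E}$, Lemma~\ref{correct} shows that $k(b)$ is the number of defective items in $b$. Hence, in both cases of its definition, $\Lambda_r(b)$ contains all the true labels. So every defective item is output. Also, a candidate with no defective item contributes no tuple.

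We now bound $S$. Let $b$ contain a defective item. Let $X_r$ be the number of false labels in $P_r(b)$ if $M_r$ is faulty for $b$, and let $X_r=0$ otherwise. The variables $X_1,\ldots,X_R$ are independent, and on ${\cal E}$ we have $|\Lambda_r(b)|\le K+X_r$. The event of equal labels contributes at most $(K^2/N)\cdot N=K^2$ to $\E[X_r]$.

To bound the contribution of the dark labels, fix the labels of the defective items, a true label $t$ of $b$ and a false label $u$ of $b$. Consider a slot that is not among the positions in $(*)$. Let $\rho$ be the fraction of its tests that contain a defective item of another bucket. By (\ref{load}), $\E[\rho]\le1/2$. The events that two different tests are of this kind are negatively correlated, so the variance of $\rho$ is at most $1/q$. Therefore the probability that the test of $t$ is not private and the test of $u$ is positive is at most
$$\E[\rho(\rho+K/q)]\le\frac14+\frac{K+1}q\le0.26 .$$
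If $t$ is dark and $u\in P_r(b)$, then this happens in more than $(1-4\beta)\Delta$ such slots. By (\ref{beta}) the probability of that is at most
$$2^{H(4\beta)\Delta}\,0.26^{(1-4\beta)\Delta}\le3^{-\Delta}.$$
Hence $\E[X_r]\le K^2+KN3^{-\Delta}\le K^2+1$. It follows that $\E[S\cdot1_{\cal E}]\le d(K^2+K+1)^R$. By Markov's inequality, $S=O(d)$ except with probability $\delta/4+o(1)$.

Finally, the answers and the sets $\Lambda_r(b)$ do not depend on the buckets and labels of the non-defective items. Given the sets $\Lambda_r(b)$, the expected number of non-defective items in the output is at most $nS/(BN^R)$. For $S=O(d)$ this is $o(1)$. Altogether the decoder fails with probability at most $3\delta/4+o(1)$.\qed
\end{proof}

\section{Noisy Tests}\label{S5}
In this section the answer to a test is drawn from a distribution $F_1$ if the test contains a defective item, and from $F_0$ otherwise, independently for each test. We assume that $F_0\ne F_1$ and that both have full support on $\{0,1\}$. Let $\KL$ be the Kullback--Leibler divergence in nats. For $\nu>0$ and $0<s<1$ define $U_\nu=e^{-\nu}F_0+(1-e^{-\nu})F_1$ and
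\begin{eqnarray*}
J(\nu)&=&e^{-\nu}\KL(F_0\|U_\nu)+(1-e^{-\nu})\KL(F_1\|U_\nu),\\
\Gamma(\nu,s)&=&-\ln\Big(1-e^{-\nu}+e^{-\nu}\sum_yF_1(y)^{1-s}F_0(y)^s\Big).
\end{eqnarray*}

\begin{theorem}\label{Th3}
Fix $F_0,F_1,\nu,s$ and $\epsilon>0$. There is a non-adaptive randomized algorithm that, for large $d$, does at most
$$(1+\epsilon)\,d\cdot\max\left\{\frac{\ln(n/d)}{J(\nu)},\ \frac{\ln d+s\ln(n/d)}{\nu\,\Gamma(\nu,s)}\right\}$$
noisy tests and finds any set of at most $d$ defective items with probability $1-o(1)$. Its decoding time is $O(dn^\epsilon\log n)$, and its preprocessing time is polynomial in $n$.
\end{theorem}

The two terms correspond to the two conditions for the polynomial time algorithm of~\cite{CHH25}, the second being written in Chernoff's form. See~\cite{CS25,CHH25} for lower bounds for constant column weight designs. We prove no lower bound here.

\begin{proof}
Let $\iota=J(\nu)/\nu$, $\Gamma=\Gamma(\nu,s)$ and $\tau=\ln(n/d)$. Let $\Delta$ be the smallest multiple of $W$ such that
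\begin{equation}\label{Dnoise}
(1-9\epsilon)\Delta\ge\max\{\tau/\iota,\ (\ln d+s\tau)/\Gamma\}.
\end{equation}
Since $\ln d+s\tau\ge s\ln n$, (\ref{Dlow}) holds for a constant $R$ that depends only on $s$ and $\Gamma$. We change the construction as follows.

There are no tree tests, and all the $B$ buckets are candidates. The label of an item is its name, and only the $n$ addresses of actual items are considered. A code with $n$ words exists once $Q^{\beta/K}\ge2e^{2R}$. Each bucket has its own two tables, so the total size is still polynomial. We take $W\ge\nu$ and $q=\lceil WD/\nu\rceil+1$. Then $(1-1/q)^D\ge e^{-\nu/W}$, and there are at most $(1+O(\epsilon))d\Delta/\nu$ tests.

A test that contains a defective item of a smaller group is explained, whatever its answer, and has weight $1$. The decoder uses the accepted addresses in place of the defective items, as before. Any other test with answer $y$ in a slot of type $j$ has weight $w_j(y)=F_1(y)/U_{\nu j/W}(y)$. The score is the sum of the logarithms of the weights, divided by $\iota$. We let $Z$ bound the absolute values of its terms, and choose $\beta$ by (\ref{beta}).

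We first check Lemma~\ref{few}. The score of a defective item has mean at least
$$\frac{\Delta}{\iota W}\sum_{j=1}^We^{-\nu(1-j/W)}\KL(F_1\|U_{\nu j/W}).$$
By Lemma~\ref{Riemann} this is at least $(1-\epsilon/2)\Delta$ for a large constant $W$. So its margin is at most $3\epsilon\Delta$ with probability $o(1)$.

Consider a non-defective item and a slot of type $j$ outside the positions in $(*)$. Given that its test is not explained, the answer has distribution $U_x$ for some $0\le x\le\nu j/W$. The mean of $w_j$ is $1$ under $U_{\nu j/W}$. By the Cauchy--Schwarz inequality it is at least $1$ under $F_1$. So it is at most $1$ under $F_0$, and hence under $U_x$. As in Lemma~\ref{few}, the margin is at most $3\epsilon\Delta$ with probability at most $e^{-(1-8\epsilon)\iota\Delta}$. By (\ref{Dnoise}) this is $o(d/n)$. Thus $\E[|\Bad_3|]=o(d)$.

For every test, draw in advance one answer from $F_0$ and one from $F_1$. Then removing the items of a bucket changes only answers in its windows. So the proof of Lemma~\ref{scat} and the analysis of the first pass in Lemma~\ref{correct} apply without change.

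In the second pass, the decoder sums $\ell(y)=\ln(F_1(y)/F_0(y))$ over the tests of an item that are not tests of an accepted address of another bucket. It outputs the item if the sum is at least $\tau$. This is again one look-up for each bucket, so the decoding time is $O(B\Delta)$.

Let $Y$ be the sum of $\ell(y)$ over the tests of the item that contain no defective item of another bucket. Let $\xi=\epsilon\Gamma$, and take $\beta$ so small that also $2\beta\max_y|\ell(y)|\le\xi$. If the matrix is $I$-scattered, then the decoder's sum differs from $Y$ by at most $\xi\Delta/2$. Each test of the item is counted in $Y$ with probability at least $e^{-\nu}$, and $\sum_yF_1(y)^{1-s}F_0(y)^s\le1$. So for a defective item $\E[e^{-sY}]\le e^{-\Gamma\Delta}$, and by (\ref{Dnoise}),
$$d\cdot\Pr[Y\le\tau+\xi\Delta]\le e^{\ln d+s\tau+\xi\Delta-\Gamma\Delta}\le e^{-8\xi\Delta}.$$
For a non-defective item, the positions in $(*)$ contribute at most $\xi\Delta$ to $Y$. In any other slot its test contains a defective item of its own bucket with probability at most $K/q=o(1)$. So $\E[e^{(1-s)Y}]\le e^{\xi\Delta}(e^{-\Gamma}+o(1))^{(1-\beta)\Delta}$. Taking also $\beta\le\epsilon$, we get
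$$n\cdot\Pr[Y\ge\tau-\xi\Delta]\le e^{\ln d+s\tau+3\xi\Delta-\Gamma\Delta+o(\Delta)}\le e^{-5\xi\Delta}.$$
Hence with probability $1-o(1)$ the output is $I$.\qed
\end{proof}

\section{Open Problems}\label{S6}
We end with three questions.
\begin{enumerate}
\item For $0<\theta<\ln2$, Theorem~\ref{Th2} does more than $(1+\epsilon)m^*$ tests when $\epsilon$ is small, and Theorem~\ref{Th1} uses large tables. Is there an algorithm with $(1+\epsilon)m^*$ tests, decoding time $O(d\log n)$ and preprocessing time $n^{1+o(1)}$?
\item The window size $Q$, and with it the constant in the decoding time, is exponential in a power of $1/\epsilon$. Can it be made polynomial in $1/\epsilon$?
\item The factor $n^\epsilon$ in Theorem~\ref{Th3} appears because the decoder visits all the buckets. Can it be removed without increasing the number of tests?
\end{enumerate}

\section*{Appendix}
The first lemma gives the two limits that were used to choose $W$.

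\begin{lemma}\label{Riemann}
As $W\to\infty$, the left side of (\ref{Wdef}) tends to $1$, and
$$\frac1W\sum_{j=1}^We^{-\nu(1-j/W)}\KL(F_1\|U_{\nu j/W})\longrightarrow\frac{J(\nu)}\nu .$$
\end{lemma}
\begin{proof}
The left side of (\ref{Wdef}) is a right Riemann sum of $f(x)=2^{x-1}\ln(1/(1-2^{-x}))$ on $(0,1]$. With $z=2^x$ we have $f=(z/2)\ln(z/(z-1))$, which is positive and decreasing. So the sums tend to
$$\int_0^1f(x)\,dx=\frac1{2\ln2}\int_1^2\big(\ln z-\ln(z-1)\big)\,dz=1.$$

For the second limit, write $e^xJ(x)=\KL(F_0\|U_x)+(e^x-1)\KL(F_1\|U_x)$. When we differentiate, the terms that come from $U_x$ add up to $-e^x\sum_y\frac{d}{dx}U_x(y)=0$. Hence $(e^xJ(x))'=e^x\KL(F_1\|U_x)$. Since $J(0)=0$, the Riemann sums tend to
$$\frac1\nu\int_0^\nu e^{x-\nu}\KL(F_1\|U_x)\,dx=\frac{J(\nu)}\nu .$$
\qed
\end{proof}

The next lemma completes Theorem~\ref{Th1} for bounded $d$. It uses the classical RID matrix of~\cite{S85} and a union bound as in~\cite{BDKS17}. The decoder returns a smallest consistent set, so only the sets that are not larger than $I$ have to be separated from $I$.

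\begin{lemma}\label{smalld}
Let $d$ be a constant and $n\to\infty$. There is a non-adaptive randomized algorithm with $m=\lceil(1+\epsilon)d\log_2n\rceil$ tests, decoding time $O(m)$ and preprocessing time $n^{O(d)}$ that finds any set of at most $d$ defective items with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Let each entry of the matrix be $0$ with probability $p=2^{-1/d}$, independently. For each of the $2^m$ answer vectors, store a smallest set of at most $d$ items that gives these answers, if there is one. The decoder does one look-up.

It fails only if some set $I'\ne I$ with $|I'|\le|I|$ gives the same answers as $I$. Let $j=|I'\setminus I|$. One test distinguishes $I$ from $I'$ with probability $p^{|I|}+p^{|I'|}-2p^{|I|+j}$. For $j\ge1$ this is at least $2p^{|I|}(1-p^j)\ge1-2^{-j/d}$. For $j=0$ it is at least $(1-p)/2$. For each $j$ there are at most $2^dn^j$ sets $I'$. So the failure probability is at most
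$$2^d\left(\frac{1+p}2\right)^m+2^d\sum_{j=1}^dn^j2^{-jm/d}=o(1).$$
\qed
\end{proof}

\end{document}
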